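# THE COST OF UNIFORMITY IN SOME TWO-LAYER FEEDFORWARD NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-layer sigmoidal networks on $[0,1]^d$ in which every first-layer unit reads one coordinate, and we ask what is lost when all units must share one activation function. Let the second layer have $N$ units with bounded output weights. For every prescribed sigmoidal function, the error of approximation of functions of smoothness $s$ has the exact order $(N\log N)^{-s/(d-1)}$. If $s<d$ and $q$ sigmoidal functions may be fitted to the target, the exact order is the smaller of this quantity and $(N\sqrt q)^{-s/(d-s)}$. In particular, accuracy $1/n$ for Lipschitz functions takes of order $n^{d-1}/\log n$ second-layer units in a uniform network, and of order $n^{2(d-1)/3}$ in a non-uniform one.

**Keywords:** neural networks, sigmoidal function, uniform network, exact order of approximation.

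**Mathematics Subject Classification:** Primary 41A25, 41A63; Secondary 41A46, 68T07.

## 1. INTRODUCTION

Many constructions of networks with two hidden layers follow one plan: the first layer treats each variable separately, and the second combines the results. Networks derived from Kolmogorov's superposition theorem are of this kind (see [5, 10]). So is the network of Nowak [11], which approximates a Lipschitz function on $[0,1]^d$ with $L^1$ error $O(1/n)$, using $dn$ units in the first layer, $n^d$ units in the second, and bounded output weights. Nowak proposes as a natural requirement that a network be *uniform*, that is, that one bounded non-decreasing activation function serve in every unit.

A second layer of order $n^d$ also appears in later two-layer constructions for the hyperbolic tangent [2] and the Heaviside function [4]. At the other extreme, Maiorov and Pinkus [10] built a sigmoidal function for which $6d+3$ second-layer units give any accuracy, with no control of the weights. In [8, 14] the activation functions are fitted to the target. Optimal rates are known for deeper, fully connected networks with a fixed activation function [6, 7]. In [6] they include the dependence on the size of the weights, for a specially designed non-monotone activation.

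This raises a question that we have not found in the literature. *If the output weights are kept under control, how many second-layer units does the uniformity requirement cost?*

We answer it up to constant factors, in every $L^p$ norm. Uniform networks can be smaller than that of [11] by a factor of order $n\log n$, and all prescribed sigmoidal functions, including that of [10], are equally good. Giving up uniformity usually improves the exponent, and the gain from $q$ different activation functions is governed by $\sqrt q$.

Several of our tools are known. Storing function values in an activation function, at addresses formed from digits, is the idea behind Kolmogorov-type networks; the version closest to ours is [14]. The matrix estimate in Lemma 4.3 is essentially that of Pudlák and Rödl [13] on fat matchings. Lemma 4.8 is a form of a theorem of Ball and Pajor [1], proved by Maurey's sampling argument [12]. The counting of sign patterns follows Warren [15] and Maiorov [9], who found the exponent $s/(d-1)$ for sums of ridge functions. We prove the versions that we need.

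## 2. PRELIMINARIES AND A DEFINITION OF COORDINATEWISE NETWORKS

Fix $d\ge2$ and $s>0$. We write $J_n:=\{0,\dots,n-1\}^d$, $[x]$ for the coordinatewise integral part, $|\alpha|:=\alpha_1+\dots+\alpha_d$, and $\mathbf 1\{\cdot\}$ for an indicator. The modulus of continuity of $f$ with respect to the Euclidean norm is $\omega_f$.

The letters $C,c$ denote positive constants that depend only on $d$, $s$ and the exponent $\gamma$ of Theorem 3.1, where it occurs. The relation $a\sim b$ means $cb\le a\le Cb$.

Let $r:=\lceil s\rceil-1$. The Hölder class $\Lambda^s$ consists of those $f\in\mathcal C^r([0,1]^d)$ for which $|D^\alpha f|\le1$ when $|\alpha|\le r$, and
$$|D^\alpha f(x)-D^\alpha f(y)|\le\|x-y\|_2^{s-r}\qquad\text{when }|\alpha|=r.$$
Such functions satisfy $\omega_f(\delta)\le C\delta^{\min\{s,1\}}$.

**Definition 2.1.** *By a* sigmoidal function *we mean a non-decreasing, possibly discontinuous, map $\mathbb R\to[0,1]$ with limit $0$ at $-\infty$ and limit $1$ at $+\infty$.*

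**Definition 2.2.** *A* coordinatewise two-layer network *is a function*
$$\Phi(x)=\sum_{j=1}^N c_j\,\sigma_j\Big(\theta_j+\sum_{i=1}^{l}b_{ji}\,\rho_i\big(\vartheta_i+a_ix_{k(i)}\big)\Big),\tag{1}$$
*where the activations $\sigma_j,\rho_i$ are sigmoidal. The numbers $c_j$ are its* output weights. *The network is* uniform *if all its activations coincide.*

**Definition 2.3.** *Consider networks* (1) *with at most $N$ second-layer units and with $|c_j|\le M$. Let $\mathcal N_{N,M}(\sigma)$ consist of those whose activations all equal $\sigma$, and $\mathcal N_{N,M,q}$ of those with at most $q$ different activations. For $1\le p\le\infty$ set*
$$E_{N,M}(\sigma):=\sup_{f\in\Lambda^s}\ \inf_{\Phi\in\mathcal N_{N,M}(\sigma)}\|f-\Phi\|_{L^p},\qquad E_{N,M,q}:=\sup_{f\in\Lambda^s}\ \inf_{\Phi\in\mathcal N_{N,M,q}}\|f-\Phi\|_{L^p}.$$

In $E_{N,M,q}$ the activations may depend on $f$. No bound is imposed on the inner weights, which also grow in [11].

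**Remark 2.4.** *The argument of $\sigma_j$ in* (1) *has the form $g_{j1}(x_1)+\dots+g_{jd}(x_d)$. Our lower bounds use nothing else about the first layer. Hence the case $q=N$ below also describes networks with no restriction on the number of activations.*

## 3. THE MAIN RESULT

**Theorem 3.1.** *Let $\gamma\ge0$, $N\ge2$, $1\le M\le N^\gamma$ and $1\le p\le\infty$.*

(a) *For every sigmoidal function $\sigma$,*
$$E_{N,M}(\sigma)\sim(N\log N)^{-\frac{s}{d-1}}.$$

(b) *If $s<d$ and $1\le q\le N$, then*
$$E_{N,M,q}\sim\min\Big\{(N\log N)^{-\frac{s}{d-1}},\ \big(MN\sqrt q\big)^{-\frac{s}{d-s}}\Big\}.$$

*The constants depend only on $d$, $s$ and $\gamma$.*

No assumption is made on the tails or the regularity of $\sigma$. The same method shows how large the output weights must be when, as in [10], both $N$ and $\sigma$ are fixed.

**Theorem 3.2.** *For every sigmoidal $\sigma$, all $N,M\ge1$ and $1\le p\le\infty$,*
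$$E_{N,M}(\sigma)\ge c\,\big(N\log(2NM)\big)^{-\frac s{d-1}}.$$
*There is a sigmoidal function $\sigma_*$, depending only on $d$ and $s$, such that $E_{4,M}(\sigma_*)\sim(\log 2M)^{-s/(d-1)}$ for all $M\ge1$.*

## 4. THE PROOF OF THE MAIN RESULT

It suffices to prove the upper bounds in $L^\infty$ and the lower bounds in $L^1$. We begin with the lemmas needed for the upper bounds.

A function $u(\beta)=u_1(\beta_1)+\dots+u_d(\beta_d)$ on $J_n$ is called *additive*. It is called an *address* if all the $u_k$ are integer-valued.

**Remark 4.1.** *Suppose that $\sigma$ has a jump, and let finitely many addresses on $J_n$ be given. There is a first layer of at most $dn$ units with activation $\sigma$ such that, for each given address $u$, some affine combination $\tilde u$ of its outputs satisfies $|\tilde u(x)-u([nx])|\le\frac14$ almost everywhere.*

*Proof.* Let the jump be at $t_0$. As $\delta\downarrow0$,
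$$\frac{\sigma(t_0+\delta(nx_k-a))-\sigma(t_0-)}{\sigma(t_0+)-\sigma(t_0-)}\longrightarrow\mathbf 1\{nx_k>a\}$$
uniformly for $x_k\in[0,1]\setminus\{a/n\}$. Almost everywhere, $u([nx])$ is an affine combination of these indicators with $1\le a\le n-1$ and $1\le k\le d$. □

An *atom of level* $j\ge0$ is a function on $[0,1)^d$ of the form
$$A(x)=T([2^jx])\prod_{k=1}^d\chi_k(x_k),\tag{2}$$
where $T$ and the $\chi_k$ take only the values $0$ and $1$.

**Lemma 4.2.** *Let $f\in\Lambda^s$ and let $m\ge0$ be an integer. For $0\le j\le m$ there are at most $C(m-j+1)^{d+1}$ atoms $A_{j\nu}$ of level $j$, and numbers $|c_{j\nu}|\le2^{-js-1}$, such that*
$$\Big|f-\sum_{j,\nu}c_{j\nu}A_{j\nu}\Big|\le C2^{-ms}\quad\text{on }[0,1)^d.$$

*Proof.* On each half-open dyadic cube of side $2^{-j}$, let $P_j$ be the Taylor polynomial of $f$ of degree $r$ at the lower corner. Put $P_{-1}:=0$. Then $|f-P_j|\le C2^{-js}$.

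On each such cube, $P_j-P_{j-1}$ is a polynomial of degree at most $r$ in $z=2^jx-[2^jx]$. It is bounded by $C2^{-js}$, so its coefficients are bounded by $C_02^{-js}$ for some integer $C_0=C_0(d,s)$. Therefore
$$P_j-P_{j-1}=C_02^{-js}\sum_{|\alpha|\le r}\big(T^+_{j\alpha}-T^-_{j\alpha}\big)([2^jx])\prod_{k=1}^dz_k^{\alpha_k},\qquad 0\le T^\pm_{j\alpha}\le1.$$
Expand each of the $d+1$ factors $T^\pm_{j\alpha},z_1^{\alpha_1},\dots,z_d^{\alpha_d}$ in binary digits, writing $1=0.11\ldots$ This represents $P_j-P_{j-1}$ as a series which, for each $i\ge1$, contains at most $Ci^d$ atoms of level $j$ with coefficients $\pm2^{-js-i}$.

Keep the terms with $i\le4s(m-j)$. Their number is as stated, and the remaining terms contribute at most
$$C2^{-js}\sum_{i>4s(m-j)}i^d2^{-i}\le C2^{-ms}2^{-s(m-j)}.$$
Summing over $j\le m$ completes the proof. □

**Lemma 4.3.** *If $A$ is an atom of level $j$, then the function $\beta\mapsto A(\beta/n)$ on $J_n$ is a sum of at most $C2^{j(d-1)}/(j+1)$ functions $\mathbf 1\{u=0\}$, where each $u$ is an address.*

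*Proof.* First let $T$ be a $0$–$1$ matrix of size $2^j\times2^j$. Let $t\ge1$ be the least integer with $t4^t/2\ge2^j$, and let $\mathbb F$ be the field with $Q=2^t$ elements. Then $Q^2\le C2^j/(j+1)$.

After adding zero columns, divide the columns into $Q^2/2$ groups of size $t$, numbered by positive integers. Give each group $G$ a slope $\lambda_G\in\mathbb F$, using every slope $Q/2$ times, and identify the subsets of $G$ with the elements of $\mathbb F$. For a row $i$ put
$$S(i,G):=\{y\in G:T(i,y)=1\},\qquad \ell(i,G):=\{z\in\mathbb F^2:z_2-\lambda_Gz_1=S(i,G)\}.$$
Any $h$ groups have at least $g=\lceil2h/Q\rceil\le Q$ different slopes. Lines of different slopes meet in one point, so for fixed $i$ the corresponding lines cover at least $gQ-\binom g2\ge gQ/2\ge h$ points. By Hall's marriage theorem, for each $i$ we can choose points $z(i,G)\in\ell(i,G)$ that are different for different $G$.

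For $z\in\mathbb F^2$, let $u_z(i)$ be the number of the group $G$ with $z(i,G)=z$, or $0$ if there is none. For a column $y\in G$, let $v_z(y)$ be the number of $G$ if $y$ belongs to the subset $z_2-\lambda_Gz_1$, and $-1$ otherwise. For $y\in G$, the equality $u_z(i)=v_z(y)$ holds exactly when $z=z(i,G)$ and $y\in S(i,G)$. Hence
$$T(i,y)=\sum_{z\in\mathbb F^2}\mathbf 1\{u_z(i)-v_z(y)=0\}.$$

Apply this to each of the $2^{j(d-2)}$ matrices obtained by fixing the last $d-2$ arguments of $T$ in (2). We get the stated number of terms of the form $\mathbf 1\{u=0\}\prod_k\chi'_k(\beta_k)$, with $\chi_k'\in\{0,1\}$. Such a term equals $\mathbf 1\{u+B\sum_k(1-\chi'_k)=0\}$ for any integer $B>\max|u|$. □

The next lemma passes from the grid to a network. For continuous $\sigma$ it uses the mixed differences of [11, Remark 3.2].

**Lemma 4.4.** *Let $F=\sum_{i=1}^Rc_i\mathbf 1\{u^i=0\}$ on $J_n$, where the $u^i$ are addresses and $|c_i|\le\frac12$. For every sigmoidal $\sigma$, continuous $f$ and $\eta>0$ there is $\Phi\in\mathcal N_{4^dR,1}(\sigma)$, with at most $2dn$ first-layer units, such that*
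$$\|f-\Phi\|_{L^\infty}\le4^d\Big(\max_{\beta\in J_n}\big|f(\tfrac\beta n)-F(\beta)\big|+\omega_f\big(\tfrac{2\sqrt d}n\big)\Big)+\eta.$$

*Proof.* If $\sigma$ has a jump, take $\tilde u$ from Remark 4.1. As $L\to\infty$, the difference $\sigma(L(\tilde u+\frac12))-\sigma(L(\tilde u-\frac12))$ tends to $\mathbf 1\{u([nx])=0\}$ in $L^\infty$, and the assertion follows.

Now let $\sigma$ be continuous. For $b\in\frac12\mathbb Z$ with $0<b<n$, the first layer computes $y_{k,b}:=\sigma(\lambda(nx_k-b))$. Put $y_{k,b}:=1$ for $b\le0$ and $y_{k,b}:=0$ for $b\ge n$. Let $b_k\in\frac12\mathbb Z$ be a point nearest to $nx_k$. Up to errors that tend to zero uniformly in $x$ as $\lambda\to\infty$, we have
$$y_{k,b}=1\ \text{ for }b<b_k,\qquad y_{k,b}=0\ \text{ for }b>b_k.\tag{3}$$
The output of our network will be a uniformly continuous function of the $y_{k,b}$, chosen independently of $\lambda$. We may therefore assume that (3) holds exactly, with arbitrary $y_{k,b_k}\in[0,1]$ when $0<b_k<n$, and choose $\lambda$ last.

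Below, $e$ runs over $\{0,1\}^d$. Fix $\mu$ so large that $\kappa:=\sum_e(-1)^{|e|}\sigma(\mu(\frac12-|e|))\ge\frac12$, and put
$$\phi_\beta:=\frac1\kappa\sum_e(-1)^{|e|}\sigma\Big(\mu\Big(\frac12-d+\sum_ky_{k,\beta_k+e_k}\Big)\Big),\qquad\beta\in J_n.$$
Then $|\phi_\beta|\le2^d$, and $\sum_\beta\phi_\beta=1$ by telescoping. Call $\beta$ *active* if $\beta_k\le b_k\le\beta_k+1$ for all $k$. If $\beta$ is not active, then $y_{k,\beta_k}=y_{k,\beta_k+1}$ for some $k$, so $\phi_\beta=0$. At most $2^d$ indices are active, and they satisfy $\|x-\beta/n\|_2\le2\sqrt d/n$. Hence the required estimate holds, with $\eta=0$, for $\sum_\beta F(\beta)\phi_\beta$ in place of $\Phi$.

It remains to approximate this sum. For an address $u$ and $\pi\in\{0,1\}^d$ define
$$U_k:=\sum_au_k(a)\big(y_{k,a-1/2}-y_{k,a+3/2}\big),\qquad w_k^{\,i}:=\sum_a\big(y_{k,a+i}-y_{k,a+3/2}\big)\quad(i=0,1),$$
where $a$ runs over the integers $0\le a<n$ with $a\equiv\pi_k\pmod2$. Set
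$$G_\pi:=\frac1\kappa\sum_e(-1)^{|e|}\sigma\Big(L\sum_kU_k+\mu\Big(\frac12-d+\sum_kw_k^{\,e_k}\Big)\Big).$$
If no $\beta\equiv\pi\pmod 2$ is active, then $w_k^0=w_k^1$ for some $k$, and $G_\pi=0$.

Otherwise there is exactly one such $\beta$, and (3) gives $U_k=u_k(\beta_k)$ and $w_k^{\,i}=y_{k,\beta_k+i}$. If $u(\beta)=0$, then $G_\pi=\phi_\beta$. If $u(\beta)\ne0$, then the $2^d$ values of $\sigma$ tend uniformly to a common limit as $L\to\infty$, so $G_\pi\to0$.

Thus $\sum_\pi G_\pi$ uses $4^d$ units and tends uniformly to $\sum_\beta\mathbf 1\{u(\beta)=0\}\phi_\beta$. We do this for every $u^i$ and note that $|c_i|/\kappa\le1$. □

We turn to activations fitted to the target. A *table* is a function $\Psi\circ u$ on $J_n$, where $u$ is an address and $\Psi\ge0$ is defined on a finite interval of integers containing the range of $u$. Its *mass* is $\|\Psi\|:=\sum_v\Psi(v)$. Tables of mass zero will be discarded.

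**Lemma 4.5.** *Let $\Psi_i\colon I_i\to[0,\infty)$ be finitely or countably many non-zero functions on finite intervals of integers. Let numbers $h_i>0$, called heights, satisfy $\sum_ih_i\le1$. Then there are integers $t_i$ and a sigmoidal $\sigma$, constant on $[v-\frac12,v+\frac12)$ for each $v\in\mathbb Z$, such that*
$$\Psi_i(v)=\frac{\|\Psi_i\|}{h_i}\big(\sigma(v+t_i)-\sigma(v+t_i-1)\big),\qquad v\in I_i.$$

*Proof.* Choose $t_i$ so that the sets $I_i+t_i$ are disjoint and consist of positive integers. Place the weight $h_i\Psi_i(v)/\|\Psi_i\|$ at $v+t_i-\frac12$, and the weight $1-\sum_ih_i$ at $-\frac12$. Let $\sigma$ be the distribution function of this probability measure. □

This $\sigma$ has a jump, so it can also serve in the first layer. By Remark 4.1, the function $\Psi_i(u([nx]))$ is then computed almost everywhere by
$$2\big\lceil\|\Psi_i\|/(h_iM)\big\rceil\tag{4}$$
second-layer units with output weights at most $M$ in absolute value.

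The factor $\sqrt q$ comes from the following lemma: spreading an atom over many tables reduces their total mass.

**Lemma 4.6.** *Let $A$ be an atom of level $j$ and let $Q=2^t$, where $t$ is an integer with $0\le t\le jd$. Then $\beta\mapsto A(\beta/n)$ is a sum, with signs, of at most $2Q$ tables of total mass at most $(d+1)2^{jd}/\sqrt Q$.*

*Proof.* The index $[2^j\beta/n]$ consists of $jd$ binary digits, each depending on one coordinate of $\beta$. Collect $t$ of them in a vector $y\in\{0,1\}^t$. Read the others as an integer $z$ with $0\le z<2^{jd}/Q$; as a function of $\beta$ it is an address. Expand $T$ from (2) in Walsh functions of $y$:
$$T(z,y)=\sum_{w\in\{0,1\}^t}\widehat T(z,w)(-1)^{w\cdot y}.$$
Parseval's identity gives $\sum_w\widehat T(z,w)^2\le1$, and hence $\sum_w|\widehat T(z,w)|\le\sqrt Q$.

Let $\pi_{wk}(\beta_k)\in\{0,1\}$ be the parity of the part of $w\cdot y$ that comes from the $k$-th coordinate. Define the address
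$$u_w:=(d+1)z+\sum_k\pi_{wk}(\beta_k)+(d+1)2^{jd}\sum_k\big(1-\chi_k(\beta_k/n)\big).$$
Put $\Psi_w((d+1)z+i):=(-1)^i\widehat T(z,w)$ for $0\le z<2^{jd}/Q$ and $0\le i\le d$, and $\Psi_w:=0$ at all other integers. Then $A(\beta/n)=\sum_w\Psi_w(u_w(\beta))$, and
$$\sum_w\sum_v|\Psi_w(v)|\le(d+1)\frac{2^{jd}}Q\sqrt Q.$$
Finally, split each $\Psi_w$ into its positive and negative parts. □

We now prepare the lower bounds. On $\mathbb R^{J_n}$ we use the norms $|\cdot|_1\le|\cdot|_2$ taken with respect to the uniform probability measure. A *$\delta$-net* for a set is a finite set, not necessarily contained in it, that comes within distance $\delta$ of each of its points.

Let $\mathcal F$ be the set of vectors
$$F(\beta)=\sum_{j=1}^Nc_j\sigma_j(u^j(\beta)),\qquad|c_j|\le M,$$
with real additive functions $u^j$. In *case* (a), all $\sigma_j$ equal a given $\sigma$, and $E:=E_{N,M}(\sigma)$. In *case* (b), they are arbitrary sigmoidal functions, at most $q\le N$ of them different, and $E:=E_{N,M,q}$. Here $N,M\ge1$ are arbitrary. Put
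$$\varepsilon:=c_0n^{-s},\qquad\mathcal F_0:=\{F\in\mathcal F:|F|_1\le2\varepsilon\},$$
where $c_0=c_0(d,s)\le1$ is chosen in the next proof.

**Lemma 4.7.** *If $E<2^{-d-2}\varepsilon$, then every $\varepsilon/4$-net $S$ for $\mathcal F_0$ in $|\cdot|_1$ satisfies $\log\#S\ge n^d/8$.*

*Proof.* Fix a smooth $\psi$ supported in $(0,1)^d$ and equal to $1$ on $[\frac14,\frac34]^d$. For $\xi\in\{-1,1\}^{J_n}$ let
$$f_\xi(x):=\varepsilon\sum_\beta\xi_\beta\psi(nx-\beta).$$
Its derivatives of order $i\le r+1$ are bounded by $Cc_0n^{i-s}$, so $f_\xi\in\Lambda^s$ if $c_0$ is small.

Take an admissible $\Phi$ with $\|f_\xi-\Phi\|_{L^1}<2^{-d-2}\varepsilon$, and put $F_y(\beta):=\Phi((\beta+y)/n)$. Then $F_y\in\mathcal F$ and
$$\int_{[1/4,3/4]^d}|\varepsilon\xi-F_y|_1\,dy\le\|f_\xi-\Phi\|_{L^1}.$$
Hence $|\varepsilon\xi-F_y|_1\le\varepsilon/4$ for some $y$, and this $F_y$ lies in $\mathcal F_0$. So every $\varepsilon\xi$ is within $\varepsilon/2$ of $S$.

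Fix $v\in S$ and let $w$ be $v/\varepsilon$ with its entries truncated to $[-1,1]$. If $|\varepsilon\xi-v|_1\le\varepsilon/2$, then
$$1-n^{-d}\sum_\beta\xi_\beta w_\beta=|\xi-w|_1\le\tfrac12.$$
By Hoeffding's inequality, this holds for a proportion at most $e^{-n^d/8}$ of all $\xi$. □

**Lemma 4.8.** *Let $K$ be a finite subset of a Euclidean space which, for every integer $i\ge1$, has an $i^{-1/2}$-net of at most $qi$ points. Let $\tau\ge1$ be an integer and $D:=q\tau$. Then there are a subspace $Y$ with $\dim Y\le D$ and a set $Z$ with $\log\#Z\le CD$ such that every point of $\operatorname{conv}K$ is within $6/(\tau\sqrt q)$ of $Y+Z$.*

*Proof.* Let $K_l$ be a $2^{-l}\tau^{-1/2}$-net for $K$ with at most $4^lD$ points, and let $L\ge0$ be the least integer with $2^L\ge\sqrt D$. Put $Y:=\operatorname{span}K_0$. In this lemma the nets are understood to be subsets of $K$, as they will be in its application.

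For $a\in K$ choose a nearest point $a_L\in K_L$. Then let $a_{l-1}$ be a point of $K_{l-1}$ nearest to $a_l$, chosen by a fixed rule. We have
$$a=a_0+\sum_{l=1}^L(a_l-a_{l-1})+(a-a_L),\qquad\|a-a_L\|\le(\tau D)^{-1/2}.$$
The differences $a_l-a_{l-1}$ form a set $B_l$ of at most $4^lD$ vectors, each of norm at most $2^{1-l}\tau^{-1/2}$.

For $1\le l\le L$ put $t_l:=\lceil2^{-l}D\rceil$. Since $2^{-l}D\ge\frac12$, we have $t_l\le2^{1-l}D$. A point of $\operatorname{conv}B_l$ is the mean of a random element of $B_l$. The average of $t_l$ independent copies differs from it, in quadratic mean, by at most
$$2^{1-l}(\tau t_l)^{-1/2}\le2^{1-l/2}(\tau D)^{-1/2},$$
so some average of $t_l$ elements of $B_l$ is this close. The number of such averages is at most
$$\binom{4^lD+t_l}{t_l}\le\big(e(1+8^l)\big)^{2^{1-l}D}.$$
Let $Z$ consist of all sums of one average for each $l$. Then $\log\#Z\le CD$, and the total error is at most $(1+\sum_{l\ge1}2^{1-l/2})(\tau D)^{-1/2}<6/(\tau\sqrt q)$. □

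**Lemma 4.9.** *The set $\mathcal F_0$ has an $\varepsilon/4$-net $S$ in $|\cdot|_1$ with*
$$\log\#S\le\begin{cases}CNn\log(2NMn)&\text{in case (a)},\\ CNn\log(2NMn)+CMN\sqrt q\,n^s&\text{in case (b)}.\end{cases}$$

*Proof.* We use the fact that $H$ affine functions on $\mathbb R^D$ produce at most $(2H+1)^D$ sign vectors in $\{-,0,+\}^H$. This follows by induction, because the maximal number $\nu(H,D)$ satisfies $\nu(H,D)\le\nu(H-1,D)+2\nu(H-1,D-1)$. Note that an additive function depends linearly on $dn$ parameters.

Let $P:=\lceil16NM/\varepsilon\rceil$ and round each $c_j$ towards zero to a multiple of $M/P$. This changes the entries of $F$ by at most $\varepsilon/16$, and leaves $(2P+1)^N$ choices of weights.

*Case* (a). Replace $\sigma$ by $[P\sigma]/P$, at the cost of another $\varepsilon/16$. This step function has at most $P$ jump points $t$. Its values at the points $u^j(\beta)$ are determined by the signs of the differences $u^j(\beta)-t$. We obtain a net of at most $(2P+1)^N(2Pn^d+1)^{Ndn}$ vectors, as required.

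*Case* (b). Fix the following data:

- the rounded weights;
- the division of the units into at most $q$ groups with a common activation;
- the signs of all differences $u^j(\beta)-u^{j'}(\beta')$.

There are at most $(2P+1)^Nq^N(2N^2n^{2d}+1)^{Ndn}$ choices, and the logarithm of this number is at most $CNn\log(2NMn)$.

For a group $G$ with $V:=\sum_{j\in G}|c_j|>0$ and for $t\in\mathbb R$, put
$$a_t(\beta):=\frac1V\sum_{j\in G}c_j\mathbf 1\{u^j(\beta)\ge t\}.$$
Let $K$ be the set of these vectors for all $G$ and $t$, or $K:=\{0\}$ if all weights vanish. It is finite, contains $0$, and depends only on the fixed data.

If $\sigma$ is the activation of $G$, and $t_1<t_2<\dots$ are the values taken by the $u^j$ with $j\in G$, then
$$\sum_{j\in G}c_j\sigma(u^j)=V\sum_i\big(\sigma(t_i)-\sigma(t_{i-1})\big)a_{t_i},\qquad\sigma(t_0):=0.$$
The increments of $\sigma$ are non-negative and have sum at most $1$. Hence the rounded vector $F$ lies in $NM\operatorname{conv}K$.

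Let $\varphi(t)\in[0,1]$ be the mean over $\beta$ of $V^{-1}\sum_{j\in G}|c_j|\mathbf 1\{u^j(\beta)\ge t\}$. The entries of $a_t-a_{t'}$ lie in $[-1,1]$, so
$$|a_t-a_{t'}|_2^2\le|a_t-a_{t'}|_1\le|\varphi(t)-\varphi(t')|.$$
Divide $[0,1]$ into $i$ equal intervals and, for each group, pick one $a_t$ for each interval met by $\varphi$. This gives an $i^{-1/2}$-net for $K$ that consists of at most $qi$ points of $K$.

Apply Lemma 4.8 with $\tau:=\lceil96NM/(\varepsilon\sqrt q)\rceil$, so that $D\le CMN\sqrt q\,n^s$. Every $F\in\mathcal F_0$ with the given data is within $\varepsilon/8$, in $|\cdot|_1$, of a point of some affine space $Y+NMz$ with $z\in Z$. That point has norm at most $3\varepsilon$. In each such space, these points form a set of diameter at most $6\varepsilon$. By comparison of volumes, this set has an $\varepsilon/8$-net of at most $97^D$ points. The union of these nets, over all $z$ and all data, is the required $S$. □

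*Proof of Theorem 3.1. Lower bounds.* Let $B\ge1$ be a large constant. Take the least positive integer $n$ such that $n^{d-1}\ge BN\log(2NM)$ and, in case (b), also $n^{d-s}\ge BMN\sqrt q$. With $X:=n^{d-1}/N\ge B\log(2NM)$ we have
$$\log(2NMn)\le2\log(2NM)+\log X\le\frac{2X}B+\log X.$$
Lemma 4.9 therefore gives
$$\log\#S\le Cn^d\Big(\frac3B+\frac{\log X}X\Big)<\frac{n^d}8,$$
provided $B=B(d,s)$ is large enough. By Lemma 4.7, $E\ge cn^{-s}$. Consequently, for all $N,M\ge1$,
$$\begin{aligned}E_{N,M}(\sigma)&\ge c\big(N\log(2NM)\big)^{-\frac s{d-1}},\\ E_{N,M,q}&\ge c\min\Big\{\big(N\log(2NM)\big)^{-\frac s{d-1}},\big(MN\sqrt q\big)^{-\frac s{d-s}}\Big\}.\end{aligned}\tag{5}$$
Under the assumptions of the theorem, $\log(2NM)\sim\log N$.

*Upper bound in* (a). Given $f\in\Lambda^s$ and $m\ge0$, use Lemma 4.2 and set
$$n:=\big\lceil2^{m\max\{s,1\}}\big\rceil,\qquad F(\beta):=\sum_{j,\nu}c_{j\nu}A_{j\nu}(\beta/n).$$
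Then
$$\max_\beta\big|f(\tfrac\beta n)-F(\beta)\big|+\omega_f\big(\tfrac{2\sqrt d}n\big)\le C2^{-ms}.\tag{6}$$
Lemmas 4.3 and 4.4 give a uniform network with activation $\sigma$, output weights bounded by $1$, and error at most $C2^{-ms}$. Since $(m+1)/(j+1)\le m-j+1$, its number of second-layer units is at most
$$C\sum_{j=0}^m(m-j+1)^{d+1}\frac{2^{j(d-1)}}{j+1}\le C_1\frac{2^{m(d-1)}}{m+1}.$$
Choose the largest $m$ for which the right-hand side does not exceed $N$. Then $2^{m(d-1)}\ge cN\log N$, which gives the bound. If there is no such $m$, then $N\le C$ and $\Phi=0$ will do.

*Upper bound in* (b). The first term of the minimum is supplied by (a). For the second, let $m$ be the least integer with $2^{m(d-s)}\ge MN\sqrt q$, and define $n$ and $F$ as above. Put
$$\delta_j:=2^{-\frac23(d-s)(m-j)}.$$
By Lemma 4.2, $\sum_{j,\nu}\delta_j^{1/2}\le C_2$ for some constant $C_2\ge1$.

Let $Q_j\le q$ be the largest power of two not exceeding $\max\{1,q\delta_j\}$. Since $q^{3/2}\le2^{m(d-s)}$, we have $q\delta_j\le2^{2(d-s)j/3}$, and so $Q_j\le2^{jd}$. By Lemma 4.6, each term $c_{j\nu}A_{j\nu}(\beta/n)$ is a signed sum of at most $2Q_j$ tables of total mass at most $C2^{j(d-s)}/\sqrt{Q_j}$. Give each of these tables the height
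$$h_j:=\frac{q\delta_j}{4C_2Q_j}\le\frac12.$$
The sum of all heights is at most $q/2$. Go through the tables in any order, closing a group as soon as its total height reaches $\frac12$. This produces at most $q$ groups, each of total height at most $1$.

Lemma 4.5 provides one sigmoidal function for each group, and we use any one of them in the first layer. The resulting network equals $F([nx])$ almost everywhere. By (6), its error is at most $C2^{-ms}\le C(MN\sqrt q)^{-s/(d-s)}$.

By (4), the number of units spent on one atom of level $j$ is at most
$$4Q_j+C\frac{2^{j(d-s)}\sqrt{Q_j}}{Mq\delta_j}\le4+4q\delta_j+C\frac{2^{m(d-s)}}{M\sqrt q}\,\delta_j^{1/2}\le4+CN\delta_j^{1/2}.$$
Since $m\le C\log N$, the total is at most $C(m+1)^{d+2}+CN\le C_3N$, with $C_3\ge1$.

To obtain at most $N$ units, run this construction with $N':=[N/C_3]$, $q':=\min\{q,N'\}$ and $M':=\min\{M,(N')^\gamma\}$. If $N\ge2C_3$, then $M'N'\sqrt{q'}\ge cMN\sqrt q$, and the bound follows. For smaller $N$ we take $\Phi=0$. □

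*Proof of Theorem 3.2.* The lower bound is contained in (5). For the upper bound we use a theorem of Kolmogorov and Tikhomirov [3]: for $i\ge1$, the class $\Lambda^s$ in $d-1$ variables has a $2^{-i}$-net $g_0,\dots,g_{R_i-1}$ in the uniform norm, with $\log R_i\le C2^{i(d-1)/s}$. We may assume that $|g_l|\le1$. With $n=n_i:=\lceil2^{i/\min\{s,1\}}\rceil$ define
$$\Psi_i\Big(n^{d-1}l+\sum_{k=2}^dn^{k-2}\beta_k\Big):=g_l\Big(\frac{\beta_2}n,\dots,\frac{\beta_d}n\Big),\qquad0\le l<R_i,\quad0\le\beta_k<n.$$
Apply Lemma 4.5 to the positive and negative parts of all the $\Psi_i$, with heights $2^{-i-1}$. Call the resulting function $\sigma_*$.

Given $f\in\Lambda^s$ and $i$, choose $l=l(\beta_1)$ so that $g_l$ is within $2^{-i}$ of the section $f(\beta_1/n,\cdot)$. The argument of $\Psi_i$ then becomes an address. We obtain a uniform network with activation $\sigma_*$, at most four second-layer units, and error at most $C2^{-i}$. Its output weights are bounded by
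$$2^{i+1}R_in_i^{d-1}\le\exp\big(C2^{i(d-1)/s}\big).$$
Take the largest $i$ for which the right-hand side does not exceed $M$, or take $\Phi=0$ if there is none. □

**Remark 4.10.** *Our networks with error bound $\epsilon$ have $O(\epsilon^{-1/\min\{s,1\}})$ first-layer units, which is the order used in* [11]. *For $p<\infty$, the activations in Theorem* 3.1(b) *can be taken analytic and strictly increasing.*

Indeed, for the first term of the minimum one can use the logistic function. For the second, convolve the step functions with a narrow Gaussian. For almost every $x$, all arguments of the activations avoid the jumps, so dominated convergence applies.

## 5. EXAMPLE

Let $s=1$ and $M=1$, so that Lipschitz functions are approximated with output weights in $[-1,1]$. Theorem 3.1 gives the order of the least number of second-layer units that guarantees accuracy $1/n$. The network of [11] uses $n^d$ such units.

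| Activations | Necessary and sufficient order |
|---|---|
| one, arbitrarily prescribed | $n^{d-1}/\log n$ |
| one, fitted to $f$ | $n^{d-1}/\log n$ |
| $q$, fitted to $f$, where $\log^2n\le q\le n^{2(d-1)/3}$ | $n^{d-1}/\sqrt q$ |
| any number, fitted to $f$ | $n^{2(d-1)/3}$ |

Thus, for Lipschitz functions, no uniform network improves on the Heaviside function in order, even when its activation is designed for the target. An improvement appears only when $q/\log^2n\to\infty$.

For general $s<d$ and $M=1$, fitting a single activation to the target improves the order exactly when $s>1$. Comparing $q=1$ with $q=N$ shows that uniformity costs at most a constant factor exactly when
$$\frac{3s}{2(d-s)}\le\frac s{d-1},$$
that is, when $d=2$ and $s\le\frac12$. In all other cases with $s<d$ it costs a power of $N$.
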